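\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LSP}{\texttt{LSP}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Few-shot Multi-Task Learning of Halfspaces at the Optimal Rate\\
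with Localized Subspace Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every classification task comes with only a few labels, one can still hope
to learn by pooling tasks that share a representation. We consider $T$
halfspaces in $\R^d$ whose normal vectors lie in an unknown $s$-dimensional
subspace, with $m$ examples per task. Empirical risk minimization attains the
average error $s/m+sd/(mT)$ up to a logarithmic factor. To our knowledge, no
polynomial-time method was known to attain this rate, even for Gaussian features
and noiseless labels. We give one, called \texttt{Localized Subspace Pursuit}
(\LSP). It extends to classification the alternation of task-wise gradient steps
and joint singular value truncation that Zhang, Liu and Zhang proposed for
regression. The expected average error of \LSP{} is $O(\opt+s/m+sd/(mT))$, where
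$\opt$ is the error of the best halfspaces with a shared $s$-dimensional
representation. There is no logarithmic factor, and a lower bound shows that the
rate is minimax optimal. The labels may be arbitrary, every task may have its
own unknown isotropic log-concave feature distribution, and no task diversity,
incoherence or margin is assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many classification problems the scarce resource is the label. A clinic, or
one user of an online service, may supply a few dozen labelled examples that are
described by thousands of features. No accurate classifier can be fitted to such
a sample alone. Multi-task learning compensates by treating many such sources
together, on the premise that a few common features determine all of their
labels.

The basic model for this premise is a family of halfspaces with a shared linear
representation. There are $T$ tasks, and task $t$ provides $m$ independent
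examples $(x,y)\in\R^d\times\{\pm1\}$. In the noiseless case,
\begin{equation}\label{eq:model}
y=\sign\ip{\theta_t}{x},\qquad \|\theta_t\|=1,\qquad
\rank[\theta_1,\dots,\theta_T]\le s .
\end{equation}
The model has about $s(d+T)$ parameters and there are $mT$ examples. One
therefore expects an average classification error of order
\begin{equation}\label{eq:rate}
\frac{s}{m}+\frac{sd}{mT}.
\end{equation}
In particular, once $T\ge d$, error $\epsilon$ should cost $s/\epsilon$ examples
per task, as if the subspace were known.

Empirical risk minimization achieves \eqref{eq:rate} up to a logarithmic factor
\cite{baxter,aliakbarpour}. However, it minimizes the zero-one loss under a rank
constraint, and no efficient implementation is known. This paper answers the
following question.
\begin{quote}
\emph{Can the rate \eqref{eq:rate} be attained in polynomial time?}
\end{quote}
We show that it can, for all isotropic log-concave feature distributions, which
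are the standard setting for efficient learning of halfspaces.

\subsection*{Related Work}

The statistical benefit of a shared representation was quantified by Baxter
\cite{baxter}. For halfspaces, Aliakbarpour et al.\ \cite{aliakbarpour} show
that $O(s(d+T)\log(1/\epsilon)/\epsilon)$ examples in total suffice for average
error $\epsilon$. These results hold for all feature distributions and do not
address running time.

The closest efficient algorithms are those of Balcan, Blum and Vempala
\cite{bbv} and of Cao, Liu and Vempala \cite{clv}. Both treat model
\eqref{eq:model} with log-concave features and tasks that arrive sequentially.
The latter reaches error $\epsilon$ on every task from
$\widetilde O(ds^{3/2}/\epsilon+sT/\epsilon)$ examples in total. Both methods
learn some tasks from scratch, using at least $d/\epsilon$ examples from each of
them, so they do not apply when all tasks are few-shot. Trace-norm
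regularization does apply in that regime \cite{pontil}, but its guarantees
concern a Lipschitz surrogate loss and decay like $m^{-1/2}$. Bairaktari et al.\
\cite{bairaktari} give an efficient algorithm for large-margin halfspaces that
share a small set of coordinates.

For linear regression, efficient algorithms are much better understood
\cite{tripuraneni,thekumparampil,boursier,nayer,zlz,ding}. Cai, Chakraborty and
Kpotufe \cite{cck} determine how task diversity governs subspace estimation in
several parametric models. Regression methods can be run on binary labels when
the features are Gaussian. They then treat the sign as noise of constant size,
which leads to a bound of the order of the square root of \eqref{eq:rate}. For
general log-concave features they need not be consistent, because $\E[yx]$ need
not be parallel to $\theta_t$.

For one task, the optimal noiseless rate under log-concave features is due to
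Balcan and Long \cite{balcanlong}. Awasthi, Balcan and Long \cite{abl} reach
error $O(\opt)+\epsilon$ in polynomial time by restricting attention to a band
around the current hyperplane. Gradient versions of this idea appear in
\cite{dktz,shen}. Binary iterative hard thresholding \cite{biht,matsumoto}
attains nearly optimal rates for one sparse vector under Gaussian measurements.

\subsection*{A Prelude to Our Approach and Our Contributions}

Our starting point is the \texttt{Meta Subspace Pursuit} algorithm of Zhang, Liu
and Zhang \cite{zlz}. Each task takes a gradient step on its own data, the
resulting vectors are stacked, and a truncated singular value decomposition of
the stack gives the new representation. A single row of the stack is mostly
noise when $m\ll d$. The truncation removes most of this noise because the
signal has low rank.

A heuristic calculation shows why this idea suits classification. Suppose that
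the features are Gaussian, the labels are noiseless, and task $t$ currently has
error $e_t$. A perceptron step on $b$ fresh examples estimates $\theta_t$
without bias. Only misclassified examples contribute, so the variance per
coordinate is of order $e_t/b$. Divide row $t$ by $\sqrt{e_t}$, truncate to rank
$s$, and undo the scaling. The new errors should satisfy
$\sum_t (e_t^+)^2/e_t\lesssim s(d+T)/b$. By the Cauchy--Schwarz inequality their
average then obeys
\[
\bar e^{\,+}\lesssim\sqrt{\bar e\cdot\frac{s(d+T)}{bT}} .
\]
For $b$ of order $m$, the fixed point is \eqref{eq:rate}. The scaling is
available to the algorithm because $e_t$ can be estimated from labels.

Three changes turn this calculation into a general theorem. First, for other
feature distributions or wrong labels, the gradient is biased and is merely
correlated with the direction that the representation lacks. We therefore
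\emph{add} the leading singular directions to the representation, as in greedy
pursuit methods \cite{dai,admira}. We prove that each step either reduces the
errors or moves the representation closer to the targets. Second, a few rows may
inflate the spectrum of the noise. We down-weight them with a convex program,
which avoids logarithmic losses. Third, the representation grows, so we compress
it periodically.

Our contributions are as follows.
\begin{enumerate}
\item We introduce \LSP{} and prove that it attains the error
$O(\opt+s/m+sd/(mT))$ in polynomial time, with a representation of dimension at
most $2s+1$ (Theorem~\ref{thm:main}).
\item We show that this rate is optimal up to a constant factor
(Theorem~\ref{thm:lower}). Thus model \eqref{eq:model} has no gap between its
statistical and computational rates under log-concave features.
\item We derive guarantees for unknown $s$, for a representation of dimension at
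most $s$, for every individual task, and for new tasks
(Corollary~\ref{cor:main}).
\end{enumerate}

\subsection*{Organization of the Paper}

Section~\ref{sec:setup} states the model and the property of the gradient on
which the analysis rests. Section~\ref{sec:method} presents \LSP{} and its
guarantees. Section~\ref{sec:conclusion} lists the questions that remain. All
proofs are in Appendix~\ref{app:proofs}.

\subsection*{Notation}

We write $[T]=\{1,\dots,T\}$ and $\sign(0)=1$. The symbol $\|\cdot\|$ denotes
the Euclidean norm of a vector and the spectral norm of a matrix, and
$\|\cdot\|_F$ is the Frobenius norm. For a positive semidefinite matrix $M$,
$\|M\|_{(q)}$ is the sum of its $q$ largest eigenvalues, padded with zeros if
needed. For a subspace $S$, $P_S$ is the orthogonal projection onto $S$ and
$P_S^\perp=I-P_S$. A bar denotes an average over tasks, as in
$\bar e=T^{-1}\sum_t e_t$. Running times count arithmetic operations, with
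eigendecompositions and Gaussian sampling treated as exact.

\section{Problem setup and main assumptions}\label{sec:setup}

\subsection{The statistical model}

Let $d\ge2$ and $1\le s\le d$. Task $t\in[T]$ has an unknown distribution $D_t$
on $\R^d\times\{\pm1\}$, from which we observe $m$ examples. All $mT$ examples
are independent. For a unit vector $w$, let
\[
\err_t(w)=\Pr_{(x,y)\sim D_t}\big(\sign\ip wx\ne y\big).
\]
We assume nothing about the labels, and compare with
\[
\opt_s=\inf\Big\{\frac1T\sum_{t=1}^T\err_t(\theta_t):\ \|\theta_t\|=1,\
\rank[\theta_1,\dots,\theta_T]\le s\Big\}.
\]
Under model \eqref{eq:model}, $\opt_s=0$. Our condition on the features is of
the type used in \cite{dktz}. It involves only two-dimensional marginals.

\begin{assumption}[Regular features]\label{ass:reg}
There are a known $\beta\ge1$ and an unknown set $O\subseteq[T]$ of outlying
tasks such that the following holds. For each $t\notin O$ and each orthonormal
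pair $w,v$, the vector $(\ip wx,\ip vx)$ has under $D_t$ a density $\psi$ with
\[
\beta^{-1}\one\{\|u\|\le\beta^{-1}\}\ \le\ \psi(u)\ \le\ \beta(1+\|u\|)^{-4},
\qquad u\in\R^2 .
\]
For $t\in O$ the distribution $D_t$ is arbitrary.
\end{assumption}

We call the tasks outside $O$ \emph{regular}. All isotropic log-concave
distributions satisfy the density bounds with one universal $\beta$. Indeed,
their two-dimensional marginals are isotropic and log-concave. Such a density is
at least a universal constant on the disc of radius $1/9$
\cite[Theorem 5.14]{lv}, and it is at most $C\exp(-c\|u\|)$ for universal
$C,c>0$ \cite{klt}. The assumption also allows heavy tails.

\begin{lemma}\label{lem:reg}
There is $L=L(\beta)\ge2$ such that, for every regular task, every orthonormal
pair $w,v$, every $h\in(0,1]$ and all unit vectors $u,u'$,
\begin{gather}
\E\big[|\ip vx|\,\one\{|\ip wx|\le h\}\big]\ge h/L,\qquad
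\E\big[(1+\ip vx^2)\,\one\{|\ip wx|\le h\}\big]\le Lh,\label{eq:band}\\
\|u-u'\|/L\ \le\ \Pr\big(\sign\ip ux\ne\sign\ip{u'}x\big)\ \le\ L\|u-u'\|.
\label{eq:wedge}
\end{gather}
\end{lemma}

\subsection{The localized gradient}

The analysis in \cite{zlz} is based on a restricted isometry property, which we
do not use. When $m<d$, such a property can hold on a fixed subspace but not
over all low-rank matrices. For example, the data cannot detect a matrix whose
only nonzero row is orthogonal to the $m$ feature vectors of that task. We rely
instead on the following gradient, a variant of those in \cite{dktz,shen}.

\begin{definition}[Localized gradient]
For a unit vector $w$, a width $h>0$ and an example $(x,y)$, let
\[
\xi_h(w;x,y)=\frac yh\,\one\{|\ip wx|\le h\}\,\big(x-\ip wx\,w\big).
\]
\end{definition}

\begin{theorem}\label{thm:grad}
Let $t$ be regular, $\|w\|=1$ and $h\in(0,1]$. Put $\xi=\xi_h(w;x,y)$ with
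$(x,y)\sim D_t$. Then
\begin{equation}\label{eq:moments}
\|\E\xi\|\le L,\qquad \E\,\xi\xi^\top\preceq (L/h)\,I .
\end{equation}
If a unit vector $\theta$ satisfies $\err_t(\theta)\le h/(16L^3)$, then
\begin{equation}\label{eq:corr}
\ip{\E\xi}{\theta}\ \ge\ \frac{\sin\angle(w,\theta)}{2L}-2Lh .
\end{equation}
\end{theorem}

Lemma~\ref{lem:reg} and Theorem~\ref{thm:grad} are proved in
Appendix~\ref{app:grad}. A narrow band increases the variance in
\eqref{eq:moments}, while a wide band destroys the correlation in
\eqref{eq:corr}. Each task will therefore use a width proportional to its own
current error.

\section{Our method}\label{sec:method}

The algorithm maintains a \emph{state}, consisting of a subspace
$S\subseteq\R^d$ and unit vectors $w_1,\dots,w_T\in S$. A \emph{pursuit step}
updates the vectors inside $S$ and then enlarges $S$. A \emph{compression step}
reduces the dimension again. There are two parameters, $\kappa\in(0,1/2]$ and an
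integer $J\ge1$, which will depend only on $\beta$. We put
$q=\lceil s/\kappa^2\rceil$. No example is used twice.

\subsection{The \texttt{Localized Subspace Pursuit} (\LSP) Algorithm}

A pursuit step with batch size $b$ uses $2b+1$ fresh examples per task. Let
\begin{equation}\label{eq:floor}
f=\frac{\dim S+s+sd/T}{b}.
\end{equation}
The step has three parts.

\begin{enumerate}
\item \textbf{Localized Gradient Step.} Each task $t$ computes the empirical
error $\hat e_t$ of $w_t$ on $b$ examples, and sets
\[
r_t=\hat e_t+f,\qquad h_t=\kappa r_t,\qquad \gamma_t=\frac{r_t}{\kappa b}.
\]
Starting from $w^1=w_t$, it processes $b$ further examples $(x_i,y_i)$ by
\begin{equation}\label{eq:sgd}
\xi_i=\xi_{h_t}(w^i;x_i,y_i),\qquad
w^{i+1}=\frac{w^i+\gamma_tP_S\xi_i}{\|w^i+\gamma_tP_S\xi_i\|}.
\end{equation}
It reports $r_t$ and the average $z_t=b^{-1}\sum_{i=1}^b\xi_i$ of the
\emph{unprojected} gradients. It then draws an index $i_*$ uniformly from $[b]$
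and tests $w^{i_*}$ on one last example. It sets $w_t^+=w^{i_*}$ if the
prediction is correct, and $w_t^+=-w^{i_*}$ otherwise.

\item \textbf{Weighted Hard Thresholding Step.} Let
$\zeta_t=\sqrt{r_t}\,P_S^\perp z_t$. For $a\in[0,1]^T$ define
\begin{equation}\label{eq:screen}
M(a)=\sum_{t=1}^T a_t\zeta_t\zeta_t^\top,\qquad
F(a)=\|M(a)\|_{(q)}+\frac1{\kappa^{2}}\sum_{t=1}^T(1-a_t)r_t .
\end{equation}
The function $F$ is convex. Find $\hat a\in[0,1]^T$ that minimizes it up to the
additive error $\sum_tr_t$. Let $V$ be the span of the top
$\min\{q,\rank M(\hat a)\}$ eigenvectors of $M(\hat a)$. These are the leading
right singular vectors of the matrix with rows $\sqrt{\hat a_t}\,\zeta_t^\top$.
Note that $V\perp S$.

\item \textbf{Representation Learning Update.} The new state consists of
$S^+=S\oplus V$ and $w_1^+,\dots,w_T^+$.
\end{enumerate}

The compression step uses no data. Draw $G\in\R^{(2s+1)\times d}$ with
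independent standard Gaussian entries, and solve the convex program
\begin{equation}\label{eq:compress}
\min_{X\in\R^{d\times(2s+1)}}\ \frac1T\sum_{t=1}^T\|w_t-XGw_t\|
\end{equation}
up to the additive error $1/m$. The new subspace is the column space of $X$, or
any line if $X=0$. The new vector of task $t$ is $XGw_t/\|XGw_t\|$, or any unit
vector of the new subspace if $XGw_t=0$.

The program \eqref{eq:compress} follows the sketching approach of Clarkson and
Woodruff \cite{cw} to robust subspace approximation. Choosing weights to control
a sum of top eigenvalues, as in \eqref{eq:screen}, is a device from robust mean
estimation \cite{cmy}. Algorithm~\ref{alg:lsp} gives the full procedure.

\begin{algorithm}[ht]
\caption{\texttt{Localized Subspace Pursuit} (\LSP)}\label{alg:lsp}
Let $w_1=\dots=w_T$ be any unit vector and let $S$ be its span\;
Set $K=\max\{0,\lfloor\log_2(m/(6J))\rfloor\}$\;
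\For{$k=1,\dots,K$}{
  Perform $J$ pursuit steps with batch size $b=2^k$\;
  Perform one compression step\;
}
Return $\widehat S=S$ and $\hat w_t=w_t$ for $t\in[T]$\;
\end{algorithm}

\subsection{Theoretical analysis of \LSP}

Our main result holds for all values of $m$, $T$, $d$ and $s$.

\begin{theorem}\label{thm:main}
There are $\kappa$, $J$ and $C$, depending only on $\beta$, such that the
following holds under Assumption~\ref{ass:reg}. Algorithm~\ref{alg:lsp} runs in
polynomial time and uses at most $m$ examples per task. It returns a subspace
$\widehat S$ of dimension at most $2s+1$ and unit vectors
$\hat w_t\in\widehat S$ with
\begin{equation}\label{eq:main}
\E\Big[\frac1T\sum_{t=1}^T\err_t(\hat w_t)\Big]\ \le\
C\Big(\opt_s+\frac{|O|}{T}+\frac sm+\frac{sd}{mT}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The next theorem shows that the last
two terms cannot be improved, whatever the running time. Its proof, in
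Appendix~\ref{app:lower}, adapts Long's counting argument for one halfspace
\cite{long}.

\begin{theorem}\label{thm:lower}
Let $2\le s\le\min\{d,T\}$ and let the features be standard Gaussian. For every
learner that outputs $T$ classifiers, not necessarily halfspaces, there is an
instance of \eqref{eq:model} on which the expected average error is at least
\[
c\,\min\Big\{1,\ \frac sm+\frac{sd}{mT}\Big\},
\]
where $c>0$ is a universal constant.
\end{theorem}

Appendix~\ref{app:cor} derives the following consequences of
Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:main}
Suppose that all tasks are regular. The following guarantees are achieved in
polynomial time (expected polynomial time in (c)), with $C$ depending only on
$\beta$.
\begin{enumerate}
\item[(a)] \emph{Unknown rank.} Without knowledge of $s$, the expected average
error is at most
\[
C\min_{1\le s\le d}\Big(\opt_s+\frac sm+\frac{sd}{mT}\Big).
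\]
\item[(b)] \emph{Exact rank.} Under \eqref{eq:model}, the bound \eqref{eq:main}
holds with a representation of dimension at most $s$.
\item[(c)] \emph{Every task.} Under \eqref{eq:model}, suppose that examples may
be requested from any task at any time, and let $\epsilon,\alpha\in(0,1)$. With
probability at least $1-\alpha$, every task is learned to error $\epsilon$. The
expected total number of examples is at most
\[
\frac C\epsilon\Big(sd\log(2T)+sT+T\log\frac{4T}\alpha\Big).
\]
\item[(d)] \emph{New tasks.} Let $(D_t,\theta_t)$, $t\in[T+1]$, be i.i.d., where
the unit vectors $\theta_t$ lie in a fixed $s$-dimensional subspace. If
$\widehat S$ is computed from the first $T$ tasks, then
\[
\E\min_{w\in\widehat S,\,\|w\|=1}\err_{T+1}(w)\ \le\
C\Big(\E\,\err_1(\theta_1)+\frac sm+\frac{sd}{mT}+\frac{s\log(2T)}{T}\Big).
\]
\end{enumerate}
\end{corollary}

\subsubsection{Remarks on the Main Theoretical Results}

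Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the sample
complexity of model \eqref{eq:model} under isotropic log-concave features. For
$2\le s\le\min\{d,T\}$ and small $\epsilon$, expected average error $\epsilon$
requires
\[
m=\Theta\Big(\frac s\epsilon\Big(1+\frac dT\Big)\Big)
\]
examples per task, with or without a restriction to polynomial time. For these
distributions the result also removes the factor $\log(1/\epsilon)$ from the
general bound for empirical risk minimization.

The bound does not involve the singular values of $[\theta_1,\dots,\theta_T]$.
The targets may be nearly collinear, and a direction may be used by one task
only. Such a task cannot be learned from $m\ll d$ examples, which is why
Theorem~\ref{thm:main} concerns the average error. Corollary~\ref{cor:main}(c)
gives a guarantee for each task by spending more examples on the difficult ones.
It replaces the factor $s^{3/2}$ in \cite{clv} by $s$. Unlike that work, it
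revisits tasks.

The error $O(\opt_s)$ is unlikely to be replaceable by $\opt_s$ itself. Under
subexponential hardness of learning with errors, no algorithm with running time
polynomial in $d/\epsilon$ attains $\opt+\epsilon$, even for one task with
Gaussian features \cite{dkr}.

\section{Concluding Remarks}\label{sec:conclusion}

Task-wise gradient steps followed by a joint spectral truncation learn
halfspaces with a shared representation at the minimax rate. The main new
ingredient is to let the current error of each task set both the width of its
band and its weight in the truncation.

The results are theoretical. We have not optimized the constants, and we report
no experiments. Our halfspaces pass through the origin, and we do not treat
arbitrary offsets. With wrong labels our representation has dimension $2s+1$,
and we do not know whether dimension $s$ is achievable with the same guarantee.
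Finally, under bounded (Massart) label noise one would like the \emph{excess}
error to decay at the rate \eqref{eq:rate}. In that setting the observed error
of a task no longer measures its distance to the target, so the scales $r_t$
would have to be chosen differently.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $C$ denotes a constant that depends only on $\beta$, and $C_\kappa$
one that may also depend on $\kappa$. Their values may change between lines.

\subsection{Proofs of Lemma~\ref{lem:reg} and Theorem~\ref{thm:grad}}
\label{app:grad}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
The density is at least $1/\beta$ on the rectangle $|u_1|\le h/(2\beta)$,
$|u_2|\le1/(2\beta)$. Hence the first expectation in \eqref{eq:band} is at least
$h/(4\beta^4)$. The second is at most
\[
2h\beta\int_\R\frac{1+u_2^2}{(1+|u_2|)^4}\,du_2\le4\beta h .
\]
For \eqref{eq:wedge}, let $\omega\in[0,\pi]$ be the angle between $u$ and $u'$.
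In a plane that contains both vectors, the two halfspaces disagree on two
sectors of angle $\omega$. In polar coordinates, their total probability lies
between $\omega/\beta^3$ and
$2\omega\beta\int_0^\infty\varrho(1+\varrho)^{-4}d\varrho=\omega\beta/3$.
Finally, $\|u-u'\|\le\omega\le\frac\pi2\|u-u'\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:grad}}]
Since $\xi\perp w$, it suffices to test \eqref{eq:moments} against unit vectors
$v\perp w$. Both bounds then follow from the second inequality in
\eqref{eq:band}.

Write $\theta=\ip\theta w w+\sigma v$, where $\sigma=\sin\angle(w,\theta)$ and
$v\perp w$ is a unit vector. Let $y^*=\sign\ip\theta x$. On the band
$|\ip wx|\le h$,
\[
y^*\sigma\ip vx\ \ge\ |\ip\theta x|-h\ \ge\ \sigma|\ip vx|-2h .
\]
Consequently, on the band,
\[
y\,\sigma\ip vx\ \ge\ \sigma|\ip vx|-2h-2\sigma|\ip vx|\,\one\{y\ne y^*\}.
\]
Multiply by the indicator of the band, divide by $h$, and take expectations. By
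\eqref{eq:band} and the Cauchy--Schwarz inequality,
\[
\ip{\E\xi}\theta\ \ge\ \frac\sigma L-2Lh-2\sigma\sqrt{\frac{L\,\err_t(\theta)}h}
\ \ge\ \frac\sigma{2L}-2Lh .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first record a bound on random vectors that needs only second moments. It is
a version of a lemma of Charikar, Steinhardt and Valiant \cite{csv}, and rests
on the barrier method of Batson, Spielman and Srivastava \cite{bss}.

\begin{lemma}\label{lem:barrier}
Let $\nu_1,\dots,\nu_n\in\R^d$ be independent with
$\E\nu_t\nu_t^\top\preceq\tau I$, and let $\alpha\in(0,1)$. There is a random
set $\mathcal I\subseteq[n]$ such that $\Pr(t\notin\mathcal I)\le\alpha$ for
each $t$, and always
\[
\Big\|\sum_{t\in\mathcal I}\nu_t\nu_t^\top\Big\|\le\frac{2\tau(n+d)}\alpha .
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$, and put $u_t=2(d+t)/\alpha$. We examine the vectors in
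order. Let $A_t$ be the sum of $\nu_j\nu_j^\top$ over the accepted $j\le t$. We
maintain
\[
A_t\prec u_tI,\qquad \tr(u_tI-A_t)^{-1}\le\alpha/2,
\]
which holds for $A_0=0$. At step $t$, let $B=(u_tI-A_{t-1})^{-1}$ and
\[
\Delta=\tr(u_{t-1}I-A_{t-1})^{-1}-\tr B\ \ge\ \frac2\alpha\tr B^2 .
\]
Accept $t$ if $U=\nu_t^\top B\nu_t+\nu_t^\top B^2\nu_t/\Delta$ is less than $1$.
Given the past, $\E U\le\tr B+\tr B^2/\Delta\le\alpha$. So $t$ is rejected with
probability at most $\alpha$.

A rejection clearly preserves the invariant. After an acceptance,
$\nu_t^\top B\nu_t<1$ gives $A_t\prec u_tI$, and the Sherman--Morrison formula
gives
\[
\tr(u_tI-A_t)^{-1}=\tr B+\frac{\nu_t^\top B^2\nu_t}{1-\nu_t^\top B\nu_t}
\le\tr B+\Delta\le\frac\alpha2 .\qedhere
\]
\end{proof}

Fix unit vectors $\theta_1,\dots,\theta_T$ in an $s$-dimensional subspace $S^*$.
Put $o_t=\err_t(\theta_t)$ for regular tasks and $o_t=1$ for $t\in O$. For every
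task and every unit vector $w$,
\begin{equation}\label{eq:equiv}
\|w-\theta_t\|\le L\big(\err_t(w)+o_t\big),\qquad
\err_t(w)\le o_t+L\|w-\theta_t\|.
\end{equation}
This follows from \eqref{eq:wedge} for regular tasks, and is trivial for the
others because $L\ge2$. For a state $(S,w_1,\dots,w_T)$, write
\[
e_t=\err_t(w_t),\qquad
\delta_t=\|P_S^\perp\theta_t\|\le\|w_t-\theta_t\|\le L(e_t+o_t).
\]
A superscript $+$ refers to the state after one step.

\paragraph{One pursuit step.}
In Lemmas~\ref{lem:bad}--\ref{lem:svd} the current state is fixed, and
expectations refer to one pursuit step. We assume in these lemmas that $f\le1$,
so that $r_t\le2$ and $h_t\le1$. By \eqref{eq:floor},
\begin{equation}\label{eq:f}
\frac1b\le f,\qquad \frac{\dim S}b\le f\le r_t,\qquad
\frac{s(T+d)}b\le Tf,\qquad \E r_t=e_t+f .
\end{equation}
Let $\mathcal G_t$ be the event that task $t$ is regular, $r_t\ge e_t/2$, and
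$\kappa r_t\ge16L^3o_t$. It is determined by $r_t$. On $\mathcal G_t$,
inequality \eqref{eq:corr} applies with $h=h_t$ and $\theta=\theta_t$, and
\begin{equation}\label{eq:good}
\delta_t\le\|w_t-\theta_t\|\le3Lr_t .
\end{equation}
We will measure the reported gradients against the residuals
\[
\rho_t=\one_{\mathcal G_t}\,P_S^\perp\theta_t .
\]
All of these lie in $P_S^\perp S^*$, a subspace of dimension at most $s$.

\begin{lemma}\label{lem:bad}
For every $t$,
$\E[(r_t+e_t+o_t)\one_{\mathcal G_t^c}]\le C_\kappa(o_t+f)$.
\end{lemma}

\begin{proof}
This is trivial for $t\in O$. Let $t$ be regular. The event $r_t<e_t/2$ forces
$e_t>0$ and $\hat e_t<e_t/2$. By Chebyshev's inequality it has probability at
most $4/(be_t)$. On this event $r_t+e_t\le3e_t/2$, so it contributes at most
$6/b+o_t$. On the rest of $\mathcal G_t^c$ we have
$r_t+e_t\le3r_t\le48L^3o_t/\kappa$.
\end{proof}

The next lemma says that a task either reduces its error within $S$, or reports
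a gradient that is correlated with its residual.

\begin{lemma}\label{lem:local}
For every $t$,
\[
\E e_t^+\ \le\ 6L^2\,\E\ip{z_t}{\rho_t}+C\kappa e_t+C_\kappa(o_t+f).
\]
\end{lemma}

\begin{proof}
For $t\in O$ we have $\rho_t=0$ and $e_t^+\le1=o_t$. Let $t$ be regular and drop
the subscript $t$. Put $p=\dim S$, and write $\E_r$ for expectation given $r$.

Since $w^i\in S$ and $\xi_i\perp w^i$, also $P_S\xi_i\perp w^i$. The vector that
is normalized in \eqref{eq:sgd} therefore has norm at least one, and normalizing
it is the projection onto the unit ball. Hence, for $u\in S$ with $\|u\|\le1$,
\begin{equation}\label{eq:ogd}
\|w^{i+1}-u\|^2\le\|w^i-u\|^2+2\gamma\ip{\xi_i}{w^i-u}+\gamma^2\|P_S\xi_i\|^2 .
\end{equation}
By \eqref{eq:moments}, $\E_r\|P_S\xi_i\|^2\le Lp/h$.

Let $e'=\err(w^{i_*})$. The vector $-w^{i_*}$ has error $1-e'$, so the sign test
produces expected error $2e'(1-e')\le2\min\{e',1-e'\}$. One of $\pm w^{i_*}$ is
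within distance $\sqrt2\sin\angle(w^{i_*},\theta)$ of $\theta$. Thus
\eqref{eq:wedge} and \eqref{eq:equiv} give
\begin{equation}\label{eq:flip}
\E_re^+\le2o+3L\,\E_r\sin\angle(w^{i_*},\theta),\qquad
\E_re^+\le2e+2L\,\E_r\|w^{i_*}-w\| .
\end{equation}

\emph{On the event $\mathcal G$.} Take $u=P_S\theta$. Then
$\|w-u\|\le\|w-\theta\|\le3Lr$. Summing \eqref{eq:ogd} over $i\in[b]$ and using
$\xi_i\perp w^i$, we get
\[
\E_r\ip zu\ \le\ \frac{9L^2r^2}{2\gamma b}+\frac{\gamma Lp}{2h}
\ =\ \frac92L^2\kappa r+\frac{Lp}{2\kappa^2b}\ \le\ C\kappa r+C_\kappa f .
\]
The example $(x_i,y_i)$ is independent of $(r,w^i)$. Averaging \eqref{eq:corr}
over $i$ therefore gives
\[
\E_r\ip z\theta\ \ge\ \frac1{2L}\,\E_r\sin\angle(w^{i_*},\theta)-2L\kappa r .
\]
Since $\theta=u+\rho$, these two bounds and the first part of \eqref{eq:flip}
yield
\begin{equation}\label{eq:ongood}
\E_re^+\le6L^2\,\E_r\ip z\rho+2o+C\kappa r+C_\kappa f .
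\end{equation}

\emph{On the event $\mathcal G^c$.} Let
$\mu^2=\max_{i\le b}\E_r\|w^i-w\|^2$. Summing \eqref{eq:ogd} with $u=w$, and
using \eqref{eq:moments} and $p/b\le r$, we get
\[
\mu^2\ \le\ 2\gamma bL\mu+\frac{\gamma^2bLp}h\ \le\
\frac{2Lr}\kappa\,\mu+\frac{Lr^2}{\kappa^3}.
\]
Hence $\mu\le C_\kappa r$. The second part of \eqref{eq:flip} gives
$\E_re^+\le C_\kappa(e+r)$. Moreover $\rho=0$ on this event.

Now average over $r$, using \eqref{eq:ongood} on $\mathcal G$,
Lemma~\ref{lem:bad} on $\mathcal G^c$, and $\E r=e+f$.
\end{proof}

The following lemma is the core of the proof. It shows that the truncation turns
correlation between gradients and residuals into a decrease of $\bar\delta$.

\begin{lemma}\label{lem:svd}
We have
\[
\frac1T\sum_{t=1}^T\E\ip{z_t}{\rho_t}\ \le\
\frac{2L}\kappa\big(\bar\delta-\E\bar\delta^{\,+}\big)
+C\kappa\bar e+C_\kappa(\bar o+f).
\]
\end{lemma}

\begin{proof}
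Put $R=\sum_tr_t$ and $\widehat F=F(\hat a)$. Write $\E_r$ for expectation given
$r_1,\dots,r_T$.

\emph{Step 1: the noise in the gradients.} For a regular task, write
$z_t=g_t+\eta_t$, where $g_t$ is the average over $i$ of the conditional mean of
$\xi_i$ given the past. Then $\eta_t$ is an average of $b$ martingale
differences. By \eqref{eq:moments},
\begin{equation}\label{eq:split}
\|g_t\|\le L,\qquad
\E_r\big[r_t\,\eta_t\eta_t^\top\big]\preceq\frac L{\kappa b}\,I .
\end{equation}
Given $r_1,\dots,r_T$, the vectors $\eta_t$ are independent and the vectors
$\rho_t$ are deterministic. By \eqref{eq:good},
$\|\rho_t\|^2/r_t\le9L^2r_t$. Hence $Y=\sum_t\ip{z_t}{\rho_t}^2/r_t$ satisfies
\begin{equation}\label{eq:Y}
\E_rY\ \le\ \sum_t9L^2r_t\Big(2L^2+\frac{2L}{\kappa r_tb}\Big)
\ \le\ CR+C_\kappa Tf .
\end{equation}

\emph{Step 2: the value of the convex program.} Condition on $r_1,\dots,r_T$.
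Apply Lemma~\ref{lem:barrier} with $\alpha=\kappa^2$ and $\tau=L/(\kappa b)$ to
the vectors $\sqrt{r_t}\,\eta_t$ of those tasks for which $\mathcal G_t$ holds.
Let $a^0$ be the indicator vector of the resulting set $\mathcal I$. Then
\[
M(a^0)\preceq2P_S^\perp\Big(\sum_{t\in\mathcal I}r_tg_tg_t^\top
+\sum_{t\in\mathcal I}r_t\eta_t\eta_t^\top\Big)P_S^\perp .
\]
The norm $\|\cdot\|_{(q)}$ is monotone on positive semidefinite matrices. It is
at most the trace, and at most $q$ times the spectral norm. By \eqref{eq:f} and
\eqref{eq:split},
\[
\|M(a^0)\|_{(q)}\ \le\ 2L^2R+\frac{4qL(T+d)}{\kappa^3b}\ \le\ 2L^2R+C_\kappa Tf .
\]
The penalty term satisfies
\[
\frac1{\kappa^2}\,\E_r\sum_t(1-a_t^0)r_t\ \le\
R+\frac1{\kappa^2}\sum_tr_t\one_{\mathcal G_t^c}.
\]
We have $\widehat F\le F(a^0)+R$ and $\E R=T(\bar e+f)$. Together with
Lemma~\ref{lem:bad} and \eqref{eq:Y}, this gives
\begin{equation}\label{eq:budget}
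\E\big[\widehat F+R+Y\big]\ \le\ CT\bar e+C_\kappa T(\bar o+f).
\end{equation}
The constant in front of $T\bar e$ does not depend on $\kappa$.

\emph{Step 3: splitting the correlation.} Let $\tilde\rho_t=\rho_t/\sqrt{r_t}$.
Then $\ip{z_t}{\rho_t}=\ip{\zeta_t}{\tilde\rho_t}$ and
$\sum_t\|\tilde\rho_t\|^2\le9L^2R$. Write
$\sum_t\ip{z_t}{\rho_t}=Z_1+Z_2+Z_3$, where
\[
Z_1=\sum_t(1-\hat a_t)\ip{z_t}{\rho_t},\qquad
Z_2=\sum_t\hat a_t\ip{P_V^\perp\zeta_t}{\tilde\rho_t},\qquad
Z_3=\sum_t\hat a_t\ip{P_V\zeta_t}{P_V\tilde\rho_t}.
\]
The three bounds below are deterministic.

The term $Z_1$ comes from the discarded weight. Since
$\sum_t(1-\hat a_t)r_t\le\kappa^2\widehat F$, the Cauchy--Schwarz inequality
gives
\[
Z_1\le\kappa\sqrt{\widehat FY}.
\]

The term $Z_2$ comes from the truncated directions. Let $\Pi$ be the projection
onto $P_S^\perp S^*$. It has rank at most $s$ and fixes every $\tilde\rho_t$. By
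the choice of $V$, $\|P_V^\perp M(\hat a)P_V^\perp\|\le\widehat F/q$. Therefore
\[
Z_2\ \le\ \Big(\tr\big(\Pi P_V^\perp M(\hat a)P_V^\perp\big)\Big)^{1/2}
\Big(\sum_t\|\tilde\rho_t\|^2\Big)^{1/2}
\ \le\ 3L\sqrt{\frac sq\,\widehat FR}\ \le\ 3L\kappa\sqrt{\widehat FR}.
\]

The term $Z_3$ comes from the directions added to $S$. Since $S^+=S\oplus V$, we
have $\delta_t^+\le\delta_t$ for every $t$. On $\mathcal G_t$, by
\eqref{eq:good},
\[
\|P_V\rho_t\|^2=\delta_t^2-(\delta_t^+)^2\le6Lr_t(\delta_t-\delta_t^+).
\]
Hence $\sum_t\|P_V\tilde\rho_t\|^2\le6LT(\bar\delta-\bar\delta^{\,+})$. Also
$\sum_t\hat a_t\|P_V\zeta_t\|^2=\|M(\hat a)\|_{(q)}\le\widehat F$. Therefore
\[
Z_3\ \le\ \sqrt{6LT\widehat F\,(\bar\delta-\bar\delta^{\,+})}
\ \le\ \kappa\widehat F+\frac{2L}\kappa\,T(\bar\delta-\bar\delta^{\,+}).
\]

Adding the three bounds, we obtain
\[
\sum_t\ip{z_t}{\rho_t}\ \le\ C\kappa\big(\widehat F+R+Y\big)
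+\frac{2L}\kappa\,T(\bar\delta-\bar\delta^{\,+}).
\]
The lemma follows from \eqref{eq:budget}.
\end{proof}

\begin{proposition}\label{prop:contract}
There are $\kappa\in(0,1/2]$, $\Lambda>0$ and $c_0\in(0,1)$, depending only on
$\beta$, such that the potential $\Phi=\bar e+\Lambda\bar\delta$ has the
following properties. For every state,
\begin{equation}\label{eq:pot}
\bar e\le\Phi\le(1+\Lambda L)(\bar e+\bar o).
\end{equation}
For every state and every batch size, one pursuit step gives
\[
\E\Phi^+\le(1-c_0)\Phi+C(\bar o+f).
\]
\end{proposition}

\begin{proof}
If $f\le1$, Lemmas~\ref{lem:local} and~\ref{lem:svd} give
\[
\E\bar e^{\,+}\le C_1\kappa\bar e
+\frac{12L^3}\kappa\big(\bar\delta-\E\bar\delta^{\,+}\big)+C_\kappa(\bar o+f),
\]
where $C_1\ge1$ depends only on $\beta$. If $f>1$, the same inequality holds
because $\bar e^{\,+}\le1$ and $\bar\delta^{\,+}\le\bar\delta$. Fix
$\kappa=1/(2C_1)$ and $\Lambda=12L^3/\kappa$. Then
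\[
\E\Phi^+\le\Phi-\bar e/2+C(\bar o+f).
\]
The bound \eqref{eq:pot} follows from $\bar\delta\le L(\bar e+\bar o)$. It
implies $\bar e\ge\Phi/(1+\Lambda L)-\bar o$, so we may take
$c_0=1/(2+2\Lambda L)$.
\end{proof}

\paragraph{Compression and conclusion.}
A compression step loses only a constant factor.

\begin{lemma}\label{lem:compress}
From any state, one compression step gives
$\E\bar e^{\,+}\le5L^2(\bar e+\bar o+1/m)$.
\end{lemma}

\begin{proof}
Let the columns of $B\in\R^{d\times s}$ be an orthonormal basis of $S^*$. Put
$H=GB$ and $X_0=B(H^\top H)^{-1}H^\top$. For $w\in\R^d$ and
$w'=P_{S^*}^\perp w$,
\[
w-X_0Gw=w'-B(H^\top H)^{-1}H^\top Gw'.
\]
The two terms on the right are orthogonal. The matrix $H$ is a standard Gaussian
matrix of size $(2s+1)\times s$, and $Gw'\sim N(0,\|w'\|^2I)$ is independent of
it. The mean of the inverse Wishart distribution is
$\E(H^\top H)^{-1}=I_s/((2s+1)-s-1)=I_s/s$. Hence
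$\E\|w-X_0Gw\|^2=2\|w'\|^2$. The computed solution $X$ of \eqref{eq:compress}
therefore satisfies
\[
\E\,\frac1T\sum_t\|w_t-XGw_t\|\ \le\
\frac{\sqrt2}T\sum_t\|w_t-\theta_t\|+\frac1m .
\]
Since $\|w_t\|=1$, normalization at most doubles the distance to $w_t$. That is,
$\|w_t^+-w_t\|\le2\|w_t-XGw_t\|$, also when $XGw_t=0$. By \eqref{eq:equiv},
\[
\E\,\frac1T\sum_t\|w_t^+-\theta_t\|\le4L(\bar e+\bar o)+\frac2m .
\]
A second application of \eqref{eq:equiv} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Take $\kappa$, $\Lambda$ and $c_0$ from Proposition~\ref{prop:contract}. Choose
$J$ so that
\[
5L^2(1+\Lambda L)(1-c_0)^J\le\tfrac14 .
\]
If $m<12J$, the bound \eqref{eq:main} is trivial for $C\ge12J$. Otherwise
$K\ge1$ and $m/(12J)<2^K\le m/(6J)$. Each task then uses
$\sum_{k=1}^KJ(2^{k+1}+1)\le6J2^K\le m$ examples.

Put $n=s(1+d/T)$, and let $\bar e^{(k)}$ be the average error after stage $k$.
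During any stage, $\dim S\le2s+1+Jq\le Cs$. Thus $f\le Cn2^{-k}$ throughout
stage $k$. Every step uses fresh randomness, so we may apply
Proposition~\ref{prop:contract} conditionally $J$ times. By \eqref{eq:pot}, the
expected average error just before the compression is at most
\[
(1-c_0)^J(1+\Lambda L)\,\E\bar e^{(k-1)}+C\big(\bar o+n2^{-k}\big).
\]
Lemma~\ref{lem:compress} and $1/m\le2^{-k}$ now give
\[
\E\bar e^{(k)}\le\tfrac14\,\E\bar e^{(k-1)}+C\big(\bar o+n2^{-k}\big).
\]
Since $\bar e^{(0)}\le1$ and $\sum_{k\le K}4^{k-K}2^{-k}\le2^{1-K}$,
\[
\E\bar e^{(K)}\le4^{-K}+C\big(\bar o+n2^{-K}\big)\le C\big(\bar o+n/m\big).
\]
The algorithm does not depend on $\theta_1,\dots,\theta_T$, and the infimum of
$\bar o$ over these vectors is at most $\opt_s+|O|/T$. This proves
\eqref{eq:main}.

The algorithm performs $O(\log m)$ steps. Apart from linear algebra, each step
solves one of the convex programs \eqref{eq:screen} and \eqref{eq:compress}, with
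an additive tolerance of at least $1/m$. The ellipsoid method does this in
polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We first consider one unknown unit vector $\theta$ in a known subspace of
dimension $k\ge2$, observed through $n$ labelled Gaussian examples. Put
\[
n'=\max\{n,k-1\},\qquad \varepsilon=\frac{k-1}{4\mathrm{e}n'}.
\]
By a volume comparison, the unit ball of $\R^{k-1}$ contains an
$\varepsilon$-separated set of at least $\varepsilon^{-(k-1)}$ points. Lift it
to the upper hemisphere, where it remains $\varepsilon$-separated. Draw $\theta$
uniformly from the lifted set.

Condition on the features and on all randomness that is independent of $\theta$.
The output of the learner is then a function of the $n$ labels. An arrangement
of $n$ hyperplanes through the origin of $\R^k$ has at most
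\[
2\sum_{i=0}^{k-1}\binom{n-1}i\le2\Big(\frac{\mathrm{e}n'}{k-1}\Big)^{k-1}
\]
cells \cite{cover}. Almost surely, this bounds the number of possible outputs.

Two candidate halfspaces disagree with probability at least $\varepsilon/\pi$.
Hence each output has error below $\varepsilon/(2\pi)$ for at most one
candidate. The probability of such a small error is therefore at most
$2\cdot4^{-(k-1)}\le1/2$. So the expected error is at least
$\varepsilon/(4\pi)\ge c\min\{1,k/n\}$.

We apply this to two priors. In the first, the $\theta_t$ are independent and
lie in a fixed $s$-dimensional subspace. The data of the other tasks are
independent of $\theta_t$, so each task has expected error at least
$c\min\{1,s/m\}$.

In the second, the tasks are split into $s$ groups of size at most $2T/s$. The
tasks of a group share one vector in $\R^d$, and different groups are
independent. The rank is at most $s$, and at most $2mT/s$ examples depend on any
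one vector. So each task has expected error at least $c\min\{1,sd/(2mT)\}$. The
larger of the two bounds gives the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
In (a) and (b) we may assume $m\ge2$. We hold out $b=\lfloor m/2\rfloor$
examples per task and run \LSP{} on the rest.

(a) Run \LSP{} for each $s\in[d]$ and condition on the outputs. Let $N_s$ be the
total number of held-out mistakes of the $s$-th output, and let $\mu_s=\E N_s$.
Select $\hat s$ to minimize $N_s$. Each $N_s$ is a sum of independent Bernoulli
variables, so $\E\exp(\mu_s/2-N_s)\le1$. Hence
$\E\max_s(\mu_s/2-N_s)\le\log d$, and
\[
\E\mu_{\hat s}\le2\min_s\mu_s+2\log d .
\]
Divide by $bT$, use $\log d\le d$, and apply Theorem~\ref{thm:main}.

(b) Condition on the output. Let $W$ and $\Theta$ have rows $\hat w_t^\top$ and
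$\theta_t^\top$, and put $e_t=\err_t(\hat w_t)$. Let $r_t=(N_t+1)/b$, where
$N_t$ now counts the held-out mistakes on task $t$. Then $\E r_t=e_t+1/b$. For
$e_t>0$, the binomial bound $\E(N_t+1)^{-1}\le1/((b+1)e_t)$ gives
$\E[e_t^2/r_t]\le e_t$. The last inequality is trivial for $e_t=0$.

Let $Q=\mathrm{diag}(r_t)$ and $W'=Q^{1/2}\mathcal H_s(Q^{-1/2}W)$, where
$\mathcal H_s$ is the best rank-$s$ approximation. Since
$\rank(Q^{-1/2}\Theta)\le s$,
\[
\|Q^{-1/2}(W'-W)\|_F^2\le\|Q^{-1/2}(\Theta-W)\|_F^2\le L^2\sum_te_t^2/r_t .
\]
By the Cauchy--Schwarz inequality, the rows $w_t'$ of $W'$ satisfy
\[
\E\sum_t\|w_t'-\hat w_t\|\le\frac L2\,\E\sum_t\Big(r_t+\frac{e_t^2}{r_t}\Big)
\le L\sum_t\Big(e_t+\frac1b\Big).
\]
These rows span at most $s$ dimensions. Normalize them as in the compression
step, and apply \eqref{eq:wedge} and Theorem~\ref{thm:main}.

(c) Proceed in rounds. If $T'$ tasks remain, run \LSP{} on them with
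$\lceil Cs(1+d/T')/\epsilon\rceil$ fresh examples each, so that the expected
average error is at most $\epsilon/16$. Test each output on
$\lceil C\log(4T/\alpha)/\epsilon\rceil$ fresh examples. Retire the task if its
empirical error is at most $\epsilon/2$.

By the Chernoff bound, a classifier with error at most $\epsilon/4$ fails the
test with probability at most $\alpha/(4T)$. A classifier with error above
$\epsilon$ passes it with probability at most $\alpha/(4T)$. By Markov's
inequality, the expected fraction of outputs with error above $\epsilon/4$ is at
most $1/4$. So the expected number of tasks left after $j$ rounds is at most
$2^{-j}T$. The expected number of tests is therefore at most $2T$, and the
expected number of rounds is at most $\log_2T+3$. This gives the bound on the
number of examples. A union bound over the tests gives the failure probability.

(d) Let $S^*$ be the fixed subspace. By Theorem~\ref{thm:main} and
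\eqref{eq:equiv},
\begin{equation}\label{eq:train}
\E\,\frac1T\sum_{t=1}^T\dist(\theta_t,\widehat S)\le
C\Big(\E\,\err_1(\theta_1)+\frac sm+\frac{sd}{mT}\Big).
\end{equation}
Let $P$ be the law of $\theta_1$, and $P_T$ the empirical law of
$\theta_1,\dots,\theta_T$. For a class of sets with growth function $N$, the
relative deviation inequality \cite[Theorem 5.1]{bbl} states that
\[
\Pr\Big(\sup_A\frac{P(A)-P_T(A)}{\sqrt{P(A)}}>u\Big)\le4N(2T)\exp(-Tu^2/4).
\]
The sets $A_{v,\lambda}=\{\theta\in S^*:|\ip v\theta|>\lambda\}$ form a class of
VC dimension $O(s)$. If $P(A)-P_T(A)\le u\sqrt{P(A)}$, then
$P(A)-2P_T(A)\le u^2$. Integrating the tail bound therefore gives
\begin{equation}\label{eq:vc}
\E\sup_{v,\lambda}\big(P(A_{v,\lambda})-2P_T(A_{v,\lambda})\big)\le
\frac{Cs\log(2T)}T .
\end{equation}

Given $\widehat S$, draw $v\sim N(0,P_{\widehat S}^\perp)$ and an independent
$\lambda$ uniform on $[0,1]$. For a unit vector $\theta\in S^*$, the probability
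that $\theta\in A_{v,\lambda}$ is $\E\min\{1,\dist(\theta,\widehat S)|g|\}$ with
$g\sim N(0,1)$. This lies between $\dist(\theta,\widehat S)/2$ and
$\dist(\theta,\widehat S)$. Averaging over $(v,\lambda)$ and using
\eqref{eq:vc}, we get
\[
\E\dist(\theta_{T+1},\widehat S)\le
4\,\E\,\frac1T\sum_{t=1}^T\dist(\theta_t,\widehat S)+\frac{Cs\log(2T)}T .
\]
Finally, $\widehat S$ contains a unit vector within distance
$2\dist(\theta_{T+1},\widehat S)$ of $\theta_{T+1}$. The claim follows from
\eqref{eq:equiv} and \eqref{eq:train}.
\end{proof}

\end{document}
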